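# Global optimization of sparse univariate rational functions: semidefinite programs of size logarithmic in the degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jibetean and de Klerk showed that minimizing a univariate rational function $p/q$ over an interval has an exact reformulation as a semidefinite program (SDP). Its matrices have order about $d/2$, where $d$ bounds the degrees of $p$ and $q$. If $p$ and $q$ together involve only $k+1$ monomials, a theorem of Averkov and Scheiderer lowers the order to $\lfloor k/2\rfloor+1$, but the number of matrices then grows linearly in $d$.

We show that $O(k^2\log(2d/k))$ matrices of order at most $\lfloor k/2\rfloor+1$ suffice when $q$ is nonnegative on the interval. Without this sign condition, the same holds with $O(k^2)$ in place of $k$ and $2d$ in place of $d$. For rational coefficients and endpoints, a somewhat larger exact SDP can be written down in time polynomial in the binary length of the sparse input.

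The logarithm is necessary. For all $d\ge k\ge2$ there are $k+1$ exponents, none exceeding $d$, for which every semidefinite representation of the cone of polynomials nonnegative on $[0,\infty)$ has $\Omega(k\log(2d/k))$ matrix entries.

*Mathematics Subject Classification:* 90C22, 90C26, 14P10

## 1. Introduction

This paper concerns the size of exact semidefinite programming reformulations of the problem

$$p^*:=\inf_{x\in S,\ q(x)\ne0}\frac{p(x)}{q(x)}. \tag{1}$$

Here $p$ and $q\not\equiv0$ are real polynomials in one variable, and $S\subseteq\mathbb R$ is an interval with nonempty interior. The infimum may be unattained or equal to $-\infty$, and $p$ and $q$ may have common factors.

We suppose that all exponents occurring in $p$ or $q$ belong to a given set

$$A\subseteq\{0,1,\dots,d\},\qquad |A|=k+1\ge2 .$$

These exponents can be written with $O(k\log d)$ bits. A program whose size grows linearly in $d$ may therefore be exponentially larger than the problem it represents. We remove this exponential growth in two cases:

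- $S=\mathbb R$ (the unconstrained case);
- $S$ is a bounded interval or a half-line (the constrained case).

### 1.1. Possible solution approaches

*Techniques from real algebraic geometry.* The stationary points of $p/q$ are roots of the sparse polynomial $p'q-pq'$. Jindal and Sagraloff [12] enclose the real roots of such a polynomial in small disks, in time polynomial in its sparse length and the number of digits required. This gives no convex description of the problem. Such a description is needed when, for instance, the coefficients of $p$ are themselves decision variables.

*Convex relaxation.* Lasserre's hierarchy [14] was extended to rational objectives by Jibetean and de Klerk [11]; see also Guo, Wang and Zhou [9]. Already its first level uses matrices of order at least half the degree. With general polynomial constraints it need not be exact at any level, even in one variable; see Henrion and Safey El Din [10].

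*Exact reformulation.* Nesterov [15] gave an exact SDP for (1) with $q\equiv1$. The univariate theorem of Jibetean and de Klerk [11, Theorem 8 and §5.1] extends this to rational functions, and it is the result that we improve.

The closest earlier work is by Averkov and Scheiderer [2]. They describe nonnegativity of polynomials with exponents in $A$ by $O(d)$ matrices of order $\lfloor k/2\rfloor+1$. By a theorem of Averkov [1], this order cannot be lowered in general, however many matrices are used. For trinomials on a half-line, $O(\log d)$ matrices of order two suffice, by the classical representation of weighted geometric means [4]. We know of no earlier exact formulation of size polylogarithmic in $d$ for general $k$.

For $q\ge0$ on $S$, the formulations compare as follows.

| Formulation | Number of matrices | Largest order |
|---|---|---|
| Jibetean and de Klerk [11] | 1 or 2 | $\Theta(d)$ |
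| Via Averkov and Scheiderer [2] | $O(d)$ | $\lfloor k/2\rfloor+1$ |
| Theorems 4 and 5 below | at most $12k(k+1)(1+\log_2(d/k))$ | $\lfloor k/2\rfloor+1$ |

Like the proof in [2], ours starts from the extreme rays of the cone of nonnegative polynomials, whose description belongs to the theory of Chebyshev systems [13]. We then treat exponents as the knots of a spline. Lemma 3 is an analogue of Boehm's knot insertion [5], and we apply it only locally, as in hierarchical spline refinement [7]. Our lower bounds use the algebraic degree of the boundary of a convex set, an idea of Gouveia, Parrilo and Thomas [8] that was developed by Fawzi and Safey El Din [6].

### 1.2. Outline of this paper

Section 2 reduces (1) to the nonnegativity of a sparse polynomial. Section 3 shows that such a polynomial is a sum of a few nonnegative polynomials, each supported on a short arithmetic progression that depends only on the exponents. Sections 4 and 5 derive the programs for the unconstrained and constrained cases. Section 6 proves the lower bounds.

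### 1.3. Notation

- $\mathbb R[x]_V$: the span of the monomials $x^a$, $a\in V$, for a finite set $V$ of nonnegative integers.
- $\mathcal P(A,I)$: the cone of polynomials in $\mathbb R[x]_A$ that are nonnegative on $I$.
- $\Sigma_m$: the sums of squares of degree at most $m$ in one variable.
- $I^h:=\{x^h:x\in I\}$, for an interval $I\subseteq[0,\infty)$.
- $\ell:=1+\lfloor\log_2(d/k)\rfloor$: the number of powers of two $1,2,4,\dots$ not exceeding $d/k$.
- $p_\beta$, $q_\beta$: the coefficients of $x^\beta$ in $p$ and $q$.

## 2. Problem reformulation

In [11], $p$ and $q$ are relatively prime, so a sign change of $q$ forces $p^*=-\infty$. This assumption is unsuitable for sparse input. Cancelling a common factor can destroy sparsity, and detecting one is NP-hard [16].

We use instead the familiar replacement of $(p,q)$ by $(pq,q^2)$; see, for example, [9]. It leaves problem (1) unchanged and makes the denominator nonnegative. It replaces $A$ by $A+A$, hence $d$ by $2d$ and $k$ by a number that is at most $k(k+3)/2$. We may therefore work under the following assumption.

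**Assumption 1.** *The polynomial $q$ is nonnegative on $S$.*

**Theorem 1** (cf. [11, Theorem 2]). *Under Assumption 1, a real number $\alpha$ satisfies $\alpha\le p^*$ if and only if $p-\alpha q$ is nonnegative on the closure of $S$.*

*Proof.* The inequality $\alpha\le p^*$ says that $p-\alpha q\ge0$ at all points of $S$ where $q\neq0$. These points are dense in the closure of $S$. □

From now on we take $S$ to be closed.

## 3. Nonnegativity vs. sparse sums of squares

### 3.1. Dense polynomials

We use the classical representations of Markov and Lukács, and of Pólya and Szegő; see [13, 17].

**Theorem 2.** *Let $g\in\mathbb R[u]$ have degree at most $m$, where $m\ge1$, and let $a<b$.*

1. *One has $g\ge0$ on $[a,\infty)$ if and only if $g\in\Sigma_m+(u-a)\Sigma_{m-1}$.*
2. *For even $m$, one has $g\ge0$ on $[a,b]$ if and only if $g\in\Sigma_m+(u-a)(b-u)\Sigma_{m-2}$.*
3. *For odd $m$, one has $g\ge0$ on $[a,b]$ if and only if $g\in(u-a)\Sigma_{m-1}+(b-u)\Sigma_{m-1}$.* □

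The elements of $\Sigma_m$ are the polynomials $\sum_{i,i'=0}^{\lfloor m/2\rfloor}M_{ii'}u^{i+i'}$ with $M\succeq0$. Each condition in Theorem 2 is thus expressed by two positive semidefinite matrices of order at most $\lfloor m/2\rfloor+1$.

### 3.2. Sparse polynomials with prescribed roots

By Descartes' rule of signs, a nonzero polynomial with at most $r+1$ terms has at most $r$ positive roots, counted with multiplicity.

Fix a list $\xi=(\xi_1,\dots,\xi_r)$ of positive numbers, where $r\ge0$ and repetitions are allowed. Put $\pi_\xi:=\prod_\nu(x-\xi_\nu)$.

**Lemma 1.** *For every set $V$ of $r+1$ exponents, exactly one monic polynomial $f_V\in\mathbb R[x]_V$ is divisible by $\pi_\xi$. All its $r+1$ coefficients are nonzero, the lowest one has sign $(-1)^r$, and $f_V/\pi_\xi>0$ on $(0,\infty)$.*

*Proof.* Divisibility imposes $r$ linear conditions, so there is a nonzero solution. No nonzero polynomial with at most $r$ terms is divisible by $\pi_\xi$. Hence every nonzero solution has $r+1$ terms, and any two are proportional.

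Since $f_V$ has at most $r$ positive roots, the monic polynomial $f_V/\pi_\xi$ has none, and it is positive on $(0,\infty)$. Thus $f_V$ has sign $(-1)^r$ just to the right of $0$. □

For an arithmetic progression $U=\{i,i+h,\dots,i+rh\}$, uniqueness gives

$$f_U=x^i\prod_{\nu=1}^r\left(x^h-\xi_\nu^h\right). \tag{2}$$

In the rest of this section, $I\subseteq[0,\infty)$ is a closed interval with nonempty interior. The next lemma is standard [2, 13], and we prove it in the form needed here.

**Lemma 2.** *Every element of $\mathcal P(A,I)$ is a finite sum of polynomials $cf_T$, each with its own list $\xi$, real constant $c$ and set $T\subseteq A$. For each summand, $cf_V\ge0$ on $I$ whenever $|V|=|T|$.*

*Proof.* The cone $\mathcal P(A,I)$ is closed and contains no line, so it is generated by its extreme rays. Let $f$ span such a ray, let $T$ be the set of exponents occurring in $f$, and put $r=|T|-1$. Let $\xi$ list the roots of $f$ in $I\setminus\{0\}$, with multiplicities.

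Suppose that $\xi$ has fewer than $r$ entries. Then some $g\in\mathbb R[x]_T$ that is not proportional to $f$ is divisible by $\pi_\xi$. The rational function $g/f$ has no pole in $I\setminus\{0\}$. It has finite limits at $0$ and $\infty$, because every exponent of $g$ occurs in $f$. It is therefore bounded on $I$, and $f\pm\varepsilon g\in\mathcal P(A,I)$ for small $\varepsilon>0$. This contradicts extremality.

Hence $\xi$ has exactly $r$ entries and $f=cf_T$. By Lemma 1, $cf_V$ has the same sign as $f$ at every positive point. □

A *window* of a finite set $B$ of exponents is a set of $r+1$ consecutive elements of $B$.

**Lemma 3.** *Let $V\subseteq B$ with $|V|=r+1$. Then $f_V$ is a nonnegative linear combination of polynomials $f_U$, where $U$ ranges over the windows of $B$ contained in $[\min V,\max V]$.*

*Proof.* We use induction on $|B\cap[\min V,\max V]|$. If $V$ is a window, there is nothing to prove. Otherwise choose $b\in B\setminus V$ with $\min V<b<\max V$, and put

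$$V':=(V\cup\{b\})\setminus\{\max V\},\qquad V'':=(V\cup\{b\})\setminus\{\min V\}.$$

Let $\lambda$ be the lowest coefficient of $f_V$ divided by that of $f_{V'}$. Then $\lambda>0$ by Lemma 1.

In $f_V-\lambda f_{V'}-f_{V''}$ the terms with exponents $\min V$ and $\max V$ cancel. This polynomial has at most $r$ terms and is divisible by $\pi_\xi$, so it vanishes. Thus $f_V=\lambda f_{V'}+f_{V''}$, and the induction hypothesis applies to $V'$ and $V''$. □

### 3.3. Decomposition along arithmetic progressions

Let $\mathcal J$ be the set of pairs of integers $(j,h)$ such that

- $h\in\{1,2,4,\dots\}$ and $h$ divides $j$;
- $0\le j$ and $j+kh\le d$;
- $a-2kh<j<a+kh$ for some $a\in A$.

Put $E:=\{j+ih:(j,h)\in\mathcal J,\ 0\le i\le k\}$. There are $\ell$ possible values of $h$. Counting the multiples of $h$ near each $a\in A$ gives

$$|\mathcal J|\le3k(k+1)\ell,\qquad |E|\le4k(k+1)\ell. \tag{3}$$

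**Theorem 3.** *Let $I\subseteq[0,\infty)$ be a closed interval with nonempty interior. A polynomial $f\in\mathbb R[x]_A$ is nonnegative on $I$ if and only if*

$$f(x)=\sum_{(j,h)\in\mathcal J}x^j\,g_{j,h}(x^h), \tag{4}$$

*where each $g_{j,h}$ has degree at most $k$ and is nonnegative on $I^h$.*

*Proof.* Such a sum is clearly nonnegative on $I$. For the converse, we may assume that $f=cf_T$ as in Lemma 2, with $|T|=r+1\le k+1$.

Let $H$ be the largest power of two not exceeding $d/k$. For $h=1,2,4,\dots,H$, put

$$B_h:=T\cup\bigl(h\mathbb Z\cap[\min T,\max T]\bigr).$$

Then $B_{2h}\subseteq B_h$ for $h<H$. Call a window of $B_h$ *regular* if it is contained in $h\mathbb Z$. A regular window is an arithmetic progression with step $h$, and every window of $B_1$ is regular.

Use Lemma 3 to expand $f_T$ in the windows of $B_H$. Keep the terms that belong to regular windows, and expand the others in the windows of $B_{H/2}$. Continue in this way down to $h=1$. This writes $f$ as a nonnegative combination of polynomials $cf_U$, where

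$$U=\{i,i+h,\dots,i+rh\}\subseteq h\mathbb Z\cap[0,d]$$

is a window kept at step $h$. It suffices to show that each $cf_U$ has the form of a term in (4).

We claim that if $h<H$, then

$$a-2kh<i<a+kh\quad\text{for some }a\in A. \tag{5}$$

Indeed, $U\subseteq[\min V,\max V]$ for a window $V$ of $B_{2h}$ that is not regular. This window contains an element $a\in T$ that is not a multiple of $2h$. If $r=0$, then $i=a$ and (5) holds.

Suppose that $r\ge1$. Consecutive elements of $B_{2h}$ differ by at most $2h$, and the neighbours of $a$ differ from it by less than $2h$. Hence $V$, and with it $U$, lies in $(a-2rh,a+2rh)$. This gives $a-2rh<i<a+rh$, which proves (5).

Now let $j_h\ge0$ be the largest multiple of $h$ with $j_h+kh\le d$, and put $j:=\min\{i,j_h\}$. Since $j_h+kh$ is the largest multiple of $h$ in $[0,d]$, we have $U\subseteq\{j,j+h,\dots,j+kh\}$. Moreover, $(j,h)\in\mathcal J$:

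- If $h=H$, then $d<2kh$, so $a-2kh<0\le j\le d-kh<a+kh$ for every $a\in A$.
- If $h<H$, use (5) together with $j\le i$ and $j_h>d-(k+1)h\ge a-2kh$.

By (2), we have $cf_U=x^jg(x^h)$ with

$$g(u)=c\,u^{(i-j)/h}\prod_{\nu=1}^r\left(u-\xi_\nu^h\right).$$

This polynomial has degree at most $k$. Since $cf_U\ge0$ on $I$ by Lemma 2, $g$ is nonnegative on $I^h\setminus\{0\}$, and hence on $I^h$. □

Applying the theorem to the monomials $x^a$ shows that $A\subseteq E$.

*Remark 1.* Expanding $f_T$ directly in the windows of $B_1$ gives the representation of Averkov and Scheiderer [2], with $d-k+1$ terms. The saving comes from leaving a window alone once it is regular. For dense input ($d=k$) one has $\mathcal J=\{(0,1)\}$, and nothing is gained.

*Remark 2.* For fixed $a$ and $h$, the terms of (4) with $a-2kh<j<a+kh$ can be merged into one term $x^{j_0}g(x^h)$, with $\deg g\le4k-1$ and $g\ge0$ on $I^h$. By Theorem 2, $\mathcal P(A,I)$ is therefore also described by $2(k+1)\ell$ matrices of order at most $2k$.

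## 4. Unconstrained optimization of sparse rational functions: an exact SDP

Let $S=\mathbb R$. A polynomial $f$ is nonnegative on $\mathbb R$ exactly when $f(x)$ and $f(-x)$ are both nonnegative on $[0,\infty)$. Applying Theorems 1, 3 and 2, and comparing coefficients, leads to the program

$$\sup\alpha$$

subject to

$$(\pm1)^\beta(p_\beta-\alpha q_\beta)=\sum_{j+(i+i')h=\beta}\left(M^\pm_{j,h}\right)_{ii'}+\sum_{j+(i+i'+1)h=\beta}\left(N^\pm_{j,h}\right)_{ii'}\qquad(\beta\in E). \tag{6}$$

The equations are imposed for both signs. The sums run over $(j,h)\in\mathcal J$ and over matrix indices $i,i'$, counted from $0$. The variables $M^\pm_{j,h}$ and $N^\pm_{j,h}$ are positive semidefinite matrices of orders $\lfloor k/2\rfloor+1$ and $\lceil k/2\rceil$, respectively.

**Theorem 4.** *Consider problem (1) with $S=\mathbb R$, under Assumption 1.*

1. *The feasible values of $\alpha$ in (6) are exactly the real numbers $\alpha\le p^*$. Thus the optimal value is $p^*$, and it is attained whenever it is finite.*
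2. *The program has at most $12k(k+1)\ell$ matrices, each of order at most $\lfloor k/2\rfloor+1$, and at most $8k(k+1)\ell$ equations.*
3. *The dual program is strictly feasible and also has optimal value $p^*$.*

*Proof.* The first part was derived above, and the second follows from (3).

The dual program minimizes $\sum_\beta p_\beta\bigl(y^+_\beta+(-1)^\beta y^-_\beta\bigr)$ over $y^\pm\in\mathbb R^E$, subject to

$$\sum_\beta q_\beta\bigl(y^+_\beta+(-1)^\beta y^-_\beta\bigr)=1,\qquad\bigl(y^\pm_{j+(i+i')h}\bigr)_{i,i'}\succeq0,\qquad\bigl(y^\pm_{j+(i+i'+1)h}\bigr)_{i,i'}\succeq0$$

for all $(j,h)\in\mathcal J$. Take $y_\beta^\pm=\gamma\int_0^1x^\beta\,dx$, where $1/\gamma=\int_{-1}^1q(x)\,dx>0$. The equation holds, and all the matrices are positive definite. The conic duality theorem [4] now gives equality of the two optimal values. □

## 5. Constrained optimization of sparse rational functions: an exact SDP

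### 5.1. Real data

Let $S$ be a bounded interval or a half-line, and put

$$I_+:=S\cap[0,\infty),\qquad I_-:=(-S)\cap[0,\infty).$$

We discard a sign if the corresponding interval has empty interior. Consider the program

$$\sup\Bigl\{\alpha\ :\ (p-\alpha q)(\pm x)=\sum_{(j,h)\in\mathcal J}x^jg^\pm_{j,h}(x^h)\ \text{ for each remaining sign}\Bigr\}, \tag{7}$$

where $g^\pm_{j,h}$ has the form given in Theorem 2 for $m=k$ and the interval $I_\pm^h$.

**Theorem 5.** *Under Assumption 1, all three conclusions of Theorem 4 hold for problem (1) on $S$ and the program (7). If $S\subseteq[0,\infty)$, the bounds on the numbers of matrices and equations are halved.*

*Proof.* Exactness follows from Theorems 1, 3 and 2, and the counts follow from (3).

A dual solution consists of one linear functional on $\mathbb R[x]_E$ for each remaining sign. Take integration over a nondegenerate compact interval in the interior of $I_\pm$. The weights multiplying the sums of squares are positive there, so every dual matrix is positive definite. The integrals of $q(\pm x)$ are positive, and we rescale so that their sum is $1$. This is a strictly feasible dual solution. □

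For a finite union of intervals one imposes the constraints of (7) for each interval, with a common variable $\alpha$.

*Example 1.* Let $d\ge8$ be a power of two, let $S=[0,\infty)$, and let

$$\frac{p(x)}{q(x)}=\frac{x^d-1-d(x-1)-\binom d3(x-1)^3}{(x-1)^2}.$$

Here $A=\{0,1,2,3,d\}$ and $k=4$. Cancelling the common factor would leave a polynomial with about $d$ terms.

Put $P_h:=\sum_{i=0}^3\binom{d/h}{i}(x^h-1)^i$. Then $P_{d/2}=x^d$ and $p-\binom d2q=x^d-P_1$. Summing the differences $P_{2h}-P_h$ gives

$$p-\binom d2q=\sum_{h=1,2,4,\dots,d/4}(x^h-1)^4\left[\binom{d/(2h)}2+\binom{d/(2h)}3\left(x^{2h}+4x^h+7\right)\right].$$

This is a representation (4), with terms that are positive multiples of $x^j(x^h-1)^4$ for $j\in\{0,h,2h\}$. It proves $p^*\ge\binom d2$, and letting $x\to1$ shows equality.

No sum of trinomials nonnegative on $S$ can certify this bound, because each summand would need a fourfold root at $1$. For $d=2^{30}$, the program (7) has at most $3480$ matrices of order at most $3$. The dense formulation has a matrix of order $2^{29}+1$. □

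### 5.2. Rational data

The program (7) contains the $h$-th powers of the endpoints of $S$. For endpoints other than $0$ and $\pm1$, these may have exponentially many digits. We avoid them by enlarging the set of exponents. Let $A'$ consist of the nonnegative integers of the form

$$j+ih+e,\qquad(j,h)\in\mathcal J,\quad0\le i\le k+1,\quad e\in\{-1,0,1\}.$$

Then $|A'|\le3(4k+1)(k+1)\ell$ and $\max A'\le2d+1$.

**Lemma 4.** *Let $I=[a,b]$ or $I=[a,\infty)$, where $0\le a<b$. A polynomial $f\in\mathbb R[x]_A$ is nonnegative on $I$ if and only if*

$$f=f_0+(x-a)f_1+(b-x)f_2,\qquad f_0,f_1,f_2\in\mathcal P(A',[0,\infty)). \tag{8}$$

*The last term is omitted for a half-line.*

*Proof.* Sufficiency is clear. For necessity, it is enough to treat one term $x^jg(x^h)$ of (4).

Apply Theorem 2 to $g$, taking the odd value $m\in\{k,k+1\}$ for a bounded interval and $m=k$ for a half-line. The term becomes a sum of polynomials of the forms

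$$s,\qquad(x^h-a^h)s,\qquad(b^h-x^h)s,$$

where $s=x^j\sigma(x^h)$ with $\sigma\in\Sigma_k$. Now use the identities

$$\begin{aligned}
x^h-a^h&=\bigl[x^h-ha^{h-1}x+(h-1)a^h\bigr]+ha^{h-1}(x-a),\\
b^h-x^h&=\bigl[b^h-hbx^{h-1}+(h-1)x^h\bigr]+hx^{h-1}(b-x),
\end{aligned}$$

with the convention $0^0=1$. Both brackets are nonnegative on $[0,\infty)$, since the convex function $x^h$ lies above its tangents there. The products of $s$ with $1$, with $x^{h-1}$ and with either bracket all have their exponents in $A'$. This gives (8). □

**Theorem 6.** *Let $p$ and $q\not\equiv0$ be given by their nonzero terms, with rational coefficients and with exponents in binary. Let $S$ be an interval with nonempty interior and rational or infinite endpoints. In time polynomial in the length of this input, one can construct an SDP with rational data whose feasible objective values are exactly the real numbers $\alpha\le p^*$. No assumption on the sign of $q$ is needed.*

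*Proof.* Replace $(p,q)$ by $(pq,q^2)$. Let $A$ consist of $0$, $1$ and the exponents that now occur, and put $d=\max A$.

For each remaining sign, impose (8) on $f=(p-\alpha q)(\pm x)$ and $I=I_\pm$. Represent $f_0,f_1,f_2$ by Theorems 3 and 2, applied to $A'$ and $[0,\infty)$. The resulting program is exact by Theorem 1 and Lemma 4.

Its numbers of variables and equations are polynomial in $k$ and $\log d$, and its index sets can be listed in polynomial time. Up to sign, each coefficient is $0$, $1$, an endpoint of $S$, or a coefficient of the new numerator or denominator. □

In particular, deciding whether a sparse polynomial with rational coefficients is nonnegative on such an interval reduces in polynomial time to semidefinite feasibility.

## 6. Lower bounds on the size of a reformulation

A *lift* of a cone $C$ is a representation

$$C=\Pi\bigl(L\cap(\mathbb S^{s_1}_+\times\dots\times\mathbb S^{s_N}_+)\bigr),$$

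where $\mathbb S^s_+$ is the cone of positive semidefinite matrices of order $s$, $L$ is an affine subspace and $\Pi$ is linear [8]. Its *weight* is the number of matrix entries, $w:=\sum_is_i^2$.

The programs of [11] and those above all express nonnegativity of $p-\alpha q$ through a lift. By Remark 2, $\mathcal P(A,[0,\infty))$ has a lift of weight $O(k^3\ell)$. We now bound the weight of every lift from below, allowing arbitrary real data and arbitrary matrix orders.

We use the degree bound in quantifier elimination [3, Theorem 14.16]. A formula with one block of $w$ existential variables and polynomials of degree at most $3$ is equivalent to a quantifier-free formula whose polynomials have degree at most $2^{c_0w}$. The constant $c_0$ is absolute. In particular, it is independent of the numbers of polynomials and free variables.

**Lemma 5.** *Let $C$ have a lift of weight $w$. Let $\varphi(t)$ be the supremum, or the infimum, of a linear form over the points of $C$ satisfying finitely many linear inequalities. Suppose that the coefficients of the form and of the inequalities are polynomials in a parameter vector $t$. Then there are finitely many nonzero polynomials $Q(t,y)$, of degree at most $2^{c_0w}$ in $y$, such that one of them vanishes at $(t,\varphi(t))$ whenever $\varphi(t)$ is finite.*

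*Proof.* Write the matrices of the lift as $Z_iZ_i^T$, with $Z_i$ square. Regard the coefficients of the form and of the inequalities as free variables. The statement that $y$ is a feasible value of the form is then an existential formula in the $w$ entries of the $Z_i$, of degree at most $3$.

Eliminate the quantifiers, and substitute the given polynomials in $t$ for the coefficients. This yields finitely many polynomials $Q(t,y)$ whose signs determine whether $y$ is a feasible value.

For fixed $t$, a finite value $\varphi(t)$ is a boundary point of the set of feasible values. Hence some $Q(t,\cdot)$ does not have constant sign near $\varphi(t)$. This polynomial is nonzero and vanishes at $\varphi(t)$. □

**Theorem 7.** *There is an absolute constant $c>0$ such that the following hold for $k\ge2$.*

1. *Let $A=\{a_0<\dots<a_k\}$ with $\gcd(a_1-a_0,\dots,a_k-a_0)=1$. Then every lift of $\mathcal P(A,[0,\infty))$ has weight at least $c\log_2(a_k-a_0)$.*
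2. *For every $d\ge k$, there is a set $A\subseteq\{0,\dots,d\}$ with $k+1$ elements such that every lift of $\mathcal P(A,[0,\infty))$ has weight at least $ck\ell$.*

*Proof of part 1.* After dividing by $x^{a_0}$ we have $a_0=0$. After replacing $f(x)$ by $x^{a_k}f(1/x)$ if necessary, we also have $a_k-a_1\ge a_k/2$. Both operations are linear isomorphisms of cones.

For $t\in(0,\infty)^k$, put

$$\psi_t(x):=\sum_{i=1}^{k-1}t_ix^{a_i}-t_kx^{a_k},\qquad\varphi(t):=\max_{x\ge0}\psi_t(x).$$

Then $\varphi(t)$ is the least $y$ with $y-\psi_t\in\mathcal P(A,[0,\infty))$, so Lemma 5 applies.

We have $\psi_t'(x)=x^{a_1-1}R(t,x)$, where

$$R(t,x)=\sum_{i=1}^{k-1}a_it_ix^{a_i-a_1}-a_kt_kx^{a_k-a_1}.$$

By Descartes' rule, $R(t,\cdot)$ has exactly one positive root $\rho(t)$, and this root is simple. It is the maximizer of $\psi_t$. Hence $\rho$ and $\varphi$ are analytic, and $\partial\varphi/\partial t_i=\pm\rho^{a_i}$ for $i=1,\dots,k$.

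The product of the finitely many analytic functions $Q(t,\varphi(t))$ from Lemma 5 vanishes on the connected set $(0,\infty)^k$. One of them therefore vanishes identically. So the field $K:=\mathbb R(t)(\varphi)$ has degree at most $2^{c_0w}$ over $\mathbb R(t)$.

Differentiating the minimal equation of $\varphi$ shows that $K$ contains its partial derivatives. Since $\gcd(a_1,\dots,a_k)=1$, it follows that $\rho\in K$.

The polynomial $R$ is irreducible, because it equals $a_1t_1$ plus terms free of $t_1$. By Gauss's lemma, $\rho$ has degree $a_k-a_1$ over $\mathbb R(t)$. Thus $2^{c_0w}\ge a_k/2$, and $(c_0+1)w\ge\log_2a_k$. □

*Proof of part 2.* Put

$$r:=\lfloor(k+1)/3\rfloor,\qquad e:=\lfloor(d+1)/r\rfloor-1 .$$

Then $r\ge k/4$. Also $(d+1)/r\ge\max\{3,2d/k\}$, which gives $e\ge\max\{2,d/k\}$. Hence $r\log_2e\ge k\ell/8$.

Let $A\subseteq\{0,\dots,d\}$ be any set of $k+1$ elements containing the $3r$ numbers

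$$b_i,\quad b_i+1,\quad b_i+e,\qquad\text{where }b_i:=(i-1)(e+1),\quad i=1,\dots,r.$$

For a real parameter $t\ge2r$, define the following monomials in $x$:

$$z_i:=x/t^{5i},\qquad m_1:=1,\qquad m_{i+1}:=t^{-2}z_i^{e+1}m_i .$$

Note that $m_i$ has degree $b_i$. Consider the polynomials

$$f=\sum_{i=1}^rm_iG_i,\qquad G_i:=1-y_iz_i+y_{i-1}z_i^e,$$

where $y_0=t$ and $0\le y_1,\dots,y_r\le t$. Let $\varphi(t)$ be the supremum of $y_r$ over those $f$ that are nonnegative on $[0,\infty)$. Each $y_i$ is a coefficient of $f$ multiplied by a signed integer power of $t$. After clearing denominators, Lemma 5 therefore applies. We claim that

$$t^{1/e^r}\le\varphi(t)\le(2r+1)\,t^{1/e^r}. \tag{9}$$

For the lower bound, take $y_i=t^{1/e^i}$. Then $G_i=1-s+s^e$ with $s=y_iz_i\ge0$, so every $G_i$ is nonnegative.

For the upper bound, let $f\ge0$ on $[0,\infty)$ and put $\eta_i:=y_it^{-1/e^i}$. Fix $i$, and evaluate at the point $x$ where $z_i=t^{-1/e^i}\in[1/t,1]$. At this point $G_i=1-\eta_i+\eta_{i-1}$. We bound the other terms using $G_j\le2t\max\{1,z_j^e\}$.

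- For $j>i$, we have $z_j\le1$ and $m_j\le t^{-2}m_i$. Hence $m_jG_j\le2m_i/t$.
- For $j<i$, we have $z_j\ge t^4$, so $m_j=t^2z_j^{-e-1}m_{j+1}\le m_{j+1}\le m_i$. Hence $m_jG_j\le2t^3z_j^{-1}m_{j+1}\le2m_i/t$.

Since $f(x)\ge0$, we obtain $G_i\ge-2r/t\ge-1$, that is, $\eta_i\le\eta_{i-1}+2$. As $\eta_0=1$, this proves (9).

One of the polynomials $Q=\sum_\nu Q_\nu(t)y^\nu$ from Lemma 5 vanishes at $(t,\varphi(t))$ for arbitrarily large $t$. By (9), its nonzero terms grow with the exponents $\deg Q_\nu+\nu/e^r$. If $\deg_yQ<e^r$, these exponents are distinct, and one term eventually dominates the sum of the others. This is impossible. Hence $2^{c_0w}\ge e^r$, and $c_0w\ge k\ell/8$. □

Every exponent set can be brought to the form $a_0=0$, $\gcd(a_1,\dots,a_k)=1$ by shifting and rescaling, without changing the cone of coefficient vectors. Together with Remark 2, part 1 therefore determines the dependence on the degree for every exponent set.

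**Corollary 1.** *Fix $k\ge2$. For every set $A$ of $k+1$ exponents with $\min A=0$, $\max A=d$ and $\gcd A=1$, the least weight of a lift of $\mathcal P(A,[0,\infty))$ is $\Theta(\log d)$. The implied constants depend only on $k$.* □

## 7. Conclusions and discussion

The exact univariate reformulation of Jibetean and de Klerk [11] can be replaced by one whose size is polynomial in the number of terms and logarithmic in the degree. The programs (6) and (7) keep the matrix order of Averkov and Scheiderer [2] and have no duality gap. For a fixed number of terms, no lift of the cone of polynomials nonnegative on $[0,\infty)$ is smaller by more than a constant factor, once the exponents are normalized as in Corollary 1.

These results have two limitations. First, they concern one variable. A lift for all exponent sets cannot exist in two variables, since the cone of nonnegative bivariate polynomials of degree at most six has none, by a theorem of Scheiderer [18]. Second, Theorem 6 is a polynomial-time reduction to semidefinite programming. It does not by itself give a polynomial-time algorithm for comparing $p^*$ with a rational number, because semidefinite feasibility is not known to be decidable in polynomial time.

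Two questions remain. The worst-case weight lies between constant multiples of $k\ell$ and $k^3\ell$, and we have not determined its dependence on $k$. Also, program (6) certifies nonnegativity separately on the two half-lines. We do not know whether a single sum of squares, on a set of monomials that depends only on $A$ and has size polynomial in $k$ and $\log d$, always suffices on $\mathbb R$.
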